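\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cut}{\mathrm{c}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gen}{\mathcal{L}}

\title{\bf Lower and upper bounds on the optimal extinction time of
epidemics on graphs in terms of a product of cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an SIS epidemic on a connected graph with $n$ nodes and maximum
degree $\Delta$, in which a planner dynamically distributes a curing
budget $r$, with $1\le r\le n\Delta$. Let $\Phi$ be the minimum, over all
orderings of the nodes, of $\sum_k\log(1+c_k/r)$, where $c_k$ counts the
edges leaving the first $k$ nodes. Suppose that balls grow at least like
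a power greater than one of their radius, or that the diameter is
polylogarithmic, or that all degrees are at least $\log^2 n$. We prove
that the logarithm of the optimal expected extinction time is then
$\Phi+O(n\log\log(4n\Delta/r))$, for every nonempty initial infection.
For these graphs, this identifies the leading term when the CutWidth is
of order $n\Delta$ and $r=o(n\Delta)$, and a fixed priority order attains
it. The formula can fail without a geometric assumption, but two further
results need none. First, to the same accuracy, $-\Phi$ is the logarithm
of the best probability of clearing a fully infected graph by a
polynomial deadline $t\ge 2n/r$. Second, if the resilience $\gamma$ of the
initial infection is of order $n\Delta$ and $r=o(n\Delta)$, the logarithm
of the optimal expected extinction time is at least
$(4-o(1))(\gamma/\Delta)\log(\gamma/r)$, and the constant $4$ is best
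possible.
\end{abstract}

\section{Introduction}

We study an SIS epidemic on a known graph, controlled by a planner who
observes the infection and keeps redistributing a total curing rate $r$
among the nodes. We ask how long the epidemic lasts under an optimal
policy when this budget is too small to contain it.

Drakopoulos, Ozdaglar and Tsitsiklis related the problem to the CutWidth
$W$ of the graph. In \cite{DOTpolicy} they show that, for large $n$, a
budget $r\ge\max\{4W,16\Delta\log_2 n\}$ clears any infection in expected
time $O(n/r)$. In the opposite direction, the main theorem of
\cite{DOTlower} states that, under any policy,
\begin{equation}\label{eq:old}
\Ex_{I_0}[\tau]\ge\frac1{2r}\left(
\Big(\frac{\gamma-(9E+12)\Delta}{3r}\Big)^{\frac{\gamma}{3\Delta}-1}-1\right)
\qquad\text{if }\ \gamma\ge(9E+12)\Delta+3r .
\end{equation}
Here $\tau$ is the extinction time, $\gamma$ is the resilience of the
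initial infection $I_0$, and $E=n+2-2W/\Delta$. It turns out that no graph
meets the hypothesis of \eqref{eq:old}; see Lemma~\ref{lem:greedy}. The
strongest general lower bound that we know of is in \cite{DOThard}. For
bounded degree, $\gamma\ge c_\gamma n$ and $r\le c_r n$, it gives
$\Ex_{I_0}[\tau]\ge\frac12ce^{cn}$ for large $n$, where $c_r$ and $c$ are
small positive constants. It does not determine the exponent.

In this paper we give a lower bound that comes with a matching upper
bound. Assume that the graph is connected and $1\le r\le n\Delta$, and
write $T(I_0)$ for the optimal expected extinction time. Let
\[
\Phi=\min_{\text{orderings}}\ \sum_{k=1}^{n-1}\log\Big(1+\frac{c_k}{r}\Big),
\qquad L=\log_2\frac{4n\Delta}{r},
\]
where $c_k$ is the number of edges leaving the first $k$ nodes. Our main
result, Theorem~\ref{thm:main}, states that for every nonempty $I_0$,
\[
\Phi-O(n\log L+\Lambda\log n)\le\log T(I_0)\le\Phi+\log(4n/r),
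\]
where $\Lambda$ is a sum of packing numbers of the graph metric. If the
graph has superlinear polynomial growth, polylogarithmic diameter, or
minimum degree at least $\log^2 n$, it follows that
$\log T(I_0)=\Phi+O(n\log L)$ (Corollary~\ref{cor:main}). These classes
include bounded degree expanders and cubic grids of any fixed dimension
at least two. Within them, $\log T(I_0)\sim\Phi$ whenever
$\Phi\gg n\log L$, and in particular when $W$ is of order $n\Delta$ and
$r=o(n\Delta)$. The upper bound is attained by a fixed priority order,
and an order that is good up to $O(n\log\log n)$ in the exponent can be
found in polynomial time.

Two further results need no geometric assumption.
Theorem~\ref{thm:deadline} determines, up to $O(n\log L)$ in the
exponent, the best probability of clearing a fully infected graph by a
polynomial deadline $t\ge2n/r$. Theorem~\ref{thm:resil} is a bound of the
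form \eqref{eq:old} that does not involve $E$. When $\gamma$ is of order
$n\Delta$ and $r=o(n\Delta)$, it replaces the constant $1/3$ in the
exponent by $4-o(1)$, which is optimal.

The main result has two limitations. It is informative only when $\Phi$
dominates the error terms, which excludes budgets comparable to $W$.
Moreover, on some graphs with long induced paths, $\Phi$ is not the
leading term of $\log T(V)$. We give an example, but no formula for such
graphs.

Exponential lower bounds for expanders appear in \cite{Borgs}. Priority
policies were studied in \cite{Scaman}, and polynomial time versions of
the policy of \cite{DOTpolicy} in \cite{Yi}; these works are mainly
concerned with budgets that allow fast extinction. Our proof borrows
several ideas. Comparison with a birth-death chain through an
isoperimetric inequality is used, for example, in \cite{GMT,CatorDon}.
Ordering a graph by recursive sparse cuts is a method of \cite{LR}, and
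our nested cores resemble the strong components of \cite{BK}. For the
uncontrolled contact process, Schapira and Valesin
\cite[Proposition~2.9]{SV} show that the extinction times of disjoint
subtrees multiply, up to a polynomial loss per subtree. We need a
statement of this type for overlapping subgraphs and an adaptive
controller, and we obtain it by a different argument. The packing
estimate in that argument follows the analysis of greedy Steiner trees
\cite{IW,AA}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:graph}
contains the combinatorial part of the proof. Section~\ref{sec:drift}
develops the drift estimates. Section~\ref{sec:main} presents the main
result, and Section~\ref{sec:all} the two bounds for arbitrary graphs.
The Appendix contains the example with a long path.

\section{The Model}\label{sec:model}

The model is that of \cite{DOTlower}. Let $G=(V,\mathcal E)$ be a
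connected simple graph with $n\ge2$ nodes, maximum degree $\Delta$, graph
distance $d(\cdot,\cdot)$, and diameter $D$. The set of infected nodes at
time $t$ is $I_t$. It evolves as follows.
\begin{enumerate}[a)]
\item A healthy node becomes infected at a rate equal to its number of
infected neighbors.
\item An infected node $v$ recovers at rate $\rho_v(t)\ge0$.
\end{enumerate}
A \emph{policy} chooses the rates $\rho_v(t)$ on the basis of the history
of the process, subject to $\sum_v\rho_v(t)\le r$. We set
\[
\tau=\inf\{t\ge 0:I_t=\emptyset\},\qquad
T(I_0)=\inf_{\text{policies}}\Ex_{I_0}[\tau].
\]
Throughout the paper,
\[
1\le r\le n\Delta,\qquad L=2+\log_2(n\Delta/r)\ge2 .
\]
Logarithms without a subscript are natural.

\subsection{A perspective on the main result}

Suppose that the planner cures the nodes in a fixed order. At stage $k$,
a recovery at rate $r$ competes with reinfections at rate at most $c_k$.
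In the best order, the recoveries win all of these races with probability
at least $e^{-\Phi}$. This gives the upper bound.

There are two obstacles to a matching lower bound. First, different nodes
are not equally hard to cure, so that $|I_t|$ is an inadequate summary of
the state. We deal with this by constructing a nested family of well
connected sets, called cores. Each core gets a potential that at most
doubles with each recovery, and a node that is hard to cure lies in many
cores.

Second, the planner could clear the cores one after another, and keep the
cleared ones healthy in the meantime. The waiting times would then add
instead of multiplying. We rule this out with a polynomial in the
potentials, whose coefficients reflect the cost of reinfecting one core
from another. The geometry of the graph enters only at this step.

\section{Graph theoretic preliminaries}\label{sec:graph}

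In this section we define $\Phi$ and $\Lambda$, and show that $\Phi$ can
be bounded by the total size of a family of cores.

\subsection{CutWidth, resilience, and action}

As in \cite{DOTlower}, a \emph{bag} is a subset of $V$, and we write
$A+v$ and $A-v$ for the addition and removal of an element. For disjoint
bags, $\cut(A,B)$ is the number of edges between $A$ and $B$. The
\emph{cut} of $A$ is $\cut(A)=\cut(A,V\setminus A)$. An \emph{ordering}
$\omega=(v_1,\dots,v_n)$ of $V$ determines the bags
$\omega_k=\{v_{k+1},\dots,v_n\}$, for $0\le k\le n$.

\begin{definition}
The \textbf{width} of an ordering $\omega$ is $\max_k\cut(\omega_k)$, and
its \textbf{action} is
\[
\varphi(\omega)=\sum_{k=1}^{n-1}\log\big(1+\cut(\omega_k)/r\big).
\]
The smallest width is the \textbf{CutWidth} $W$. The smallest action is
denoted by $\Phi$.
\end{definition}

\begin{definition}
A \textbf{crusade} from $A$ is a sequence of bags
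$A=A_0,A_1,\dots,A_k=\emptyset$ with $|A_i\setminus A_{i+1}|\le1$ for all
$i<k$. The \textbf{resilience} $\gamma(A)$ is the minimum of
$\max_{i\ge1}\cut(A_i)$ over all crusades from $A$.
\end{definition}

A crusade may jump to $V$ and then follow any ordering, so
$\gamma(A)\le W$.

\begin{definition}
Let $N(\ell)$ be the largest size of a set of nodes whose pairwise
distances are at least $\ell$. The \textbf{spread} is
\[
\Lambda=\sum_{\ell=1}^{D}\min\{n/\sqrt r,\ N(\ell)\}.
\]
\end{definition}

Since $N(1)=n$ and $1\le n/\sqrt r\le n$, we have
$\Lambda\ge\max\{n/\sqrt r,D\}$.

We will also use the following elementary bound.

\begin{lemma}\label{lem:greedy}
Any graph with $h$ nodes and degrees at most $\Delta$ has an ordering of
width at most $\Delta(h+2)/4$.
\end{lemma}

\begin{proof}
Assume that $h\ge2$. We remove nodes one at a time, so that the remaining
bag $A$ satisfies $\cut(A)\le\Delta k(h-k)/(h-1)$, where $k=|A|$. This
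holds for $k=h$. Suppose that it holds for some $k\ge2$. Since
$\cut(A-v)=\cut(A)+\deg(v)-2\cut(\{v\},A^c)$, averaging over $v\in A$
gives a node with
\[
\cut(A-v)\le\frac{k-2}{k}\cut(A)+\Delta\le\frac{\Delta(k-1)(h-k+1)}{h-1}.
\]
The width is thus at most $\Delta h^2/(4(h-1))\le\Delta(h+2)/4$.
\end{proof}

In particular, the quantity $E$ in \eqref{eq:old} is at least $(n+2)/2$.
Hence $9E\Delta>W\ge\gamma(I_0)$, and the hypothesis of \eqref{eq:old}
always fails.

\subsection{Cohesion and splitting trees}

\begin{definition}
The \textbf{cohesion} of a bag $H$ with $|H|\ge2$ is
\begin{equation}\label{eq:coh}
\kappa(H)=\min_{\emptyset\ne B\subsetneq H}\
\frac{|H|\cdot\cut(B,H\setminus B)}{\min\{|B|,|H\setminus B|\}} .
\end{equation}
\end{definition}

Taking $B$ to be a singleton shows that
$\kappa(H)\le\min\{|H|^2,n\Delta\}$.

For $\alpha\ge1$, an \emph{$\alpha$-splitting tree} is a binary tree of
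bags, with root $V$ and singleton leaves, in which every other bag $H$ is
split into a left child $B$ and a right child $H\setminus B$ whose ratio
in \eqref{eq:coh} is at most $\alpha\kappa(H)$. A $1$-splitting tree
always exists. Reading the leaves from left to right gives an ordering,
in which every bag of the tree is an interval.

\begin{lemma}\label{lem:chain}
Let $r\le K\le n\Delta$, and let $H$ be a bag of an $\alpha$-splitting
tree whose strict ancestors all have cohesion at most $K$. The splits of
these ancestors cut at most $\alpha K(L-1)$ edges in total.
\end{lemma}

\begin{proof}
Let $n=h_0>h_1>\cdots$ be the sizes of the bags on the path from $V$ to
$H$. The smaller side of split $i$ has at most $h_i-h_{i+1}$ nodes, so
this split cuts at most $\alpha(h_i-h_{i+1})\min\{K/h_i,\Delta\}$ edges.
The total is at most
\[
\alpha\int_0^n\min\{K/x,\Delta\}\,dx
=\alpha K\Big(1+\log\frac{n\Delta}{K}\Big)\le\alpha K(L-1).\qedhere
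\]
\end{proof}

\subsection{Core systems and their relation to the action}

Let $R=4rL^2$.

\begin{definition}
A \textbf{core system} is a list of bags $H_1,\dots,H_m$, called
\textbf{cores}, with integer \textbf{levels} $j_1,\dots,j_m\ge1$, such
that $\kappa(H_i)\ge2^{j_i}R$ and cores of the same level are disjoint.
A bag may appear at several levels. The \textbf{mass} of the system is
$M=\sum_i|H_i|$.
\end{definition}

We write $q_i=\lceil|H_i|/L\rceil$ and $Q=\sum_iq_i$.

\begin{lemma}\label{lem:count}
In a core system with $m\ge1$:
\begin{enumerate}[(i)]
\item $2^{j_i}\le n\Delta/R$ for all $i$, and every node lies in at most
$L$ cores;
\item $L\le n$ and $m\le 2n/(L\sqrt r)\le n/\sqrt r$;
\item $Q\le2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\kappa(H_i)\le n\Delta$. For (ii), the bound
$\kappa(H_i)\le|H_i|^2$ gives $n\ge|H_i|\ge2^{j_i/2}\cdot2L\sqrt r$. Hence
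there are at most $2^{-j/2}n/(2L\sqrt r)$ cores of level $j$, and we sum
over $j\ge1$. Finally, $Q\le M/L+m\le2n$.
\end{proof}

The next lemma is the combinatorial basis of the lower bound.

\begin{lemma}\label{lem:mass}
Let $\omega$ be the ordering of an $\alpha$-splitting tree. There is a
core system with
\[
M\log2\ge\varphi(\omega)-n\log(8\alpha L^3).
\]
\end{lemma}

\begin{proof}
As the cores of level $j$, take the inclusion-maximal bags of the tree
among those with cohesion at least $2^jR$. These are disjoint. For a node
$v$, let $m_v$ be the number of cores that contain it, so that
$M=\sum_vm_v$. Let $K_v$ be the maximum of $r$ and the cohesions of the
strict ancestors of $\{v\}$. Then $v$ lies in a core of level $j$ exactly
when $2^jR\le K_v$. Therefore $K_v<2^{m_v+1}R$.

Consider an edge leaving $\omega_k$. The smallest bag of the tree that
contains both of its endpoints is an interval, and so it contains $v_k$.
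The edge is cut by the split of that bag. By Lemma~\ref{lem:chain},
\[
1+\frac{\cut(\omega_k)}r\le\frac{\alpha LK_{v_k}}{r}
\le8\alpha L^3\,2^{m_{v_k}} .
\]
We take logarithms and sum over $k$.
\end{proof}

\section{Drift estimates}\label{sec:drift}

We first record two general facts about the process. We then construct a
potential for each core, and study products of these potentials.

\subsection{Two general bounds}

A function $f$ on bags is \emph{nonincreasing} if $f(A)\ge f(B)$ whenever
$A\subseteq B$. For such a function, and for $v\in A$, let
\begin{align*}
g_f(A)&=\sum_{u\notin A}\cut(A,\{u\})\,\big[f(A)-f(A+u)\big],\\
\gen_vf(A)&=r\big[f(A-v)-f(A)\big]-g_f(A).
\end{align*}
By the budget constraint, the drift of $f(I_t)$ at a nonempty state $A$
is at most $\max_{v\in A}\gen_vf(A)$, under any policy.

\begin{lemma}\label{lem:dynkin}
Let $f$ be nonincreasing, let $\lambda>0$, and suppose that
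$\gen_vf(A)\le\lambda$ whenever $v\in A$. Then, under any policy,
\[
\lambda\,\Ex_{I_0}[\tau]\ge f(\emptyset)-f(I_0),\qquad
\big(f(\emptyset)-f(V)\big)\,\Prob_V(\tau\le t)\le\lambda t .
\]
\end{lemma}

\begin{proof}
Dynkin's formula gives
$\Ex[f(I_t)]\le f(I_0)+\lambda\Ex[\min\{t,\tau\}]$. For the first claim
we may assume that $\Ex[\tau]<\infty$, and let $t\to\infty$. For the
second, note that $f(I_t)-f(V)$ is nonnegative and equals
$f(\emptyset)-f(V)$ when $\tau\le t$.
\end{proof}

The \emph{priority policy} of an ordering $\omega$ gives the whole budget
to the first infected node of $\omega$. Its \emph{progress} is
$Y_t=\max\{k:I_t\subseteq\omega_k\}$.

\begin{lemma}\label{lem:priority}
Let $0\le k_0<k_1\le n$. Under the priority policy, from any state with
progress at least $k_0$, the progress reaches $k_1$ or more within time
$2n/r$ with probability at least
\[
\frac12\prod_{k=k_0}^{k_1-1}\frac{r}{r+\cut(\omega_k)} .
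\]
In particular, for every $I_0$, we have
$\Prob_{I_0}(\tau\le2n/r)\ge\frac12e^{-\varphi(\omega)}$ and
$\Ex_{I_0}[\tau]\le(4n/r)e^{\varphi(\omega)}$.
\end{lemma}

\begin{proof}
While $Y_t=k<n$, the progress increases when $v_{k+1}$ recovers. It can
decrease only through a transmission along an edge leaving $\omega_k$.
For each $k$, let the first sojourn at $k$ be driven by its own
independent clocks: one of rate $r$ for the recovery, which first rings
after time $\xi_k$, and one of rate $1$ for each of these edges, the
earliest of which rings after time $\zeta_k$.

The event that $\xi_k<\zeta_k$ for all $k_0\le k<k_1$ has probability
$\prod_kr/(r+\cut(\omega_k))$. On this event, the progress reaches $k_1$
or more by time $\sum_k\xi_k$, whose conditional mean is at most $n/r$.
Markov's inequality gives the first claim. The bound on the mean follows
by considering consecutive intervals of length $2n/r$.
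\end{proof}

\subsection{The potential of a core}

Fix a core $H$. Let $h=|H|$, $q=\lceil h/L\rceil$, and $p=h-q\ge1$. Define
\[
\delta_k=0\quad(p<k\le h),\qquad \delta_p=1,\qquad
\delta_k=2\min\{1,k/q\}\,\delta_{k+1}\quad(1\le k<p),
\]
and let $\phi(k)=1+\sum_{l>k}\delta_l$ for $0\le k\le h$. Then
\begin{equation}\label{eq:delta}
\delta_k\le\phi(k)\quad(1\le k\le h),\qquad
\phi(k)\le2^{p-k}\quad(0\le k\le p),\qquad
\delta_k\ge e^{-q}2^{p-k}\quad(1\le k\le p).
\end{equation}
Indeed, the first inequality is clear for $k\ge p$, and follows for $k<p$
by downward induction, because
$\phi(k)=\phi(k+1)+\delta_{k+1}\ge2\delta_{k+1}\ge\delta_k$. It implies
$\phi(k-1)\le2\phi(k)$, and hence the second. The third follows from
$q!/q^q\ge e^{-q}$.

Let $\theta=n^{-3}\le1/8$. The \emph{potential} of $H$ is
\[
x(A)=\begin{cases}
\phi(|A\cap H|),&\text{if }A\cap H\ne\emptyset,\\
\phi(0)-\theta^{\,d(A,H)}\delta_1,&\text{if }A\cap H=\emptyset,
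\end{cases}
\]
where $d(\emptyset,H)=\infty$. The second case records how close the
infection is to a core that has been cleared. The function $x$ is
nonincreasing, and $x(V)=1$. For nonempty $A$ we have
\begin{equation}\label{eq:size}
x(\emptyset)\ge\delta_1,\qquad
x(\emptyset)-x(A)\ge\theta^D\delta_1,\qquad
\log\delta_1\ge h\log2-3q,
\end{equation}
where the last inequality comes from \eqref{eq:delta}.

\begin{lemma}\label{lem:one}
Let $v\in A$, $\sigma=x(A-v)-x(A)$, and $g=g_x(A)$.
\begin{enumerate}[(i)]
\item If $A$ meets $H$, then $\sigma=0$ unless $v\in H$, and
\[
\sigma\le x(A),\qquad\sigma\le1+\frac{2Lg}{\kappa(H)},\qquad
g\ge e^{-q}x(A)-1 .
\]
\item If $A$ misses $H$, then
\[
\sigma\le\theta x(A),\qquad\sigma\le2\theta g,\qquad
g\ge e^{-q}\theta^{\,d(A,H)}x(A).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k=|A\cap H|$. We have $\sigma\le\delta_k\le\phi(k)=x(A)$. If
$k\ge p$, then $x(A)=1$ and all claims hold. If $k<p$, then $h-k>q$. Each
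infection in $H$ lowers $x$ by $\delta_{k+1}$, so the definition of
cohesion gives
\[
g\ge\frac{\kappa(H)\min\{k,q\}}{h}\,\delta_{k+1}
=\frac{\kappa(H)\,q}{2h}\,\delta_k\ge\frac{\kappa(H)}{2L}\,\delta_k .
\]
This proves the second inequality. Since $\kappa(H)\ge2L$, it also gives
$g\ge\delta_k\ge e^{-q}x(A)$, by \eqref{eq:delta}.

(ii) Let $\ell=d(A,H)\ge1$. Then
$\sigma\le\theta^\ell\delta_1\le\theta x(A)$, because
$\delta_1\le\phi(1)\le x(A)$. The next node on a shortest path from $A$
to $H$ is infected at rate at least $1$, and its infection lowers $x$ by
$(\theta^{\ell-1}-\theta^\ell)\delta_1$. This includes the case $\ell=1$,
since $\phi(1)=\phi(0)-\delta_1$. Hence $g\ge\theta^{\ell-1}\delta_1/2$,
which yields $\sigma\le2\theta g$. Finally,
$x(A)\le2^p\le2e^q\delta_1$ by \eqref{eq:delta}, so that
$g\ge\theta^{\ell-1}e^{-q}x(A)/4\ge\theta^\ell e^{-q}x(A)$.
\end{proof}

\subsection{Products of potentials}

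Fix a core system with $m\ge1$, and let $x_i$ be the potential of $H_i$.
For $S\subseteq[m]=\{1,\dots,m\}$, define
\[
X_S(A)=\prod_{i\in S}x_i(A),\qquad
\eta_S(A)=\sum_{i\in S}e^{-q_i}\theta^{\,d(A,H_i)},
\]
with $X_\emptyset=1$. Let $a_i(A)$ be $1$ if $A$ meets $H_i$, and $0$
otherwise.

A recovery may double the potentials of many cores at once. The next
lemma shows that the cohesion required at each level is enough to offset
this.

\begin{lemma}\label{lem:product}
For every $S\subseteq[m]$ and $v\in A$,
\[
\gen_vX_S(A)\le n^2\sum_{i\in S}a_i(A)X_{S-i}(A)
-\frac{\eta_S(A)}{4n}X_S(A).
\]
\end{lemma}

\begin{proof}
Assume that $S\ne\emptyset$. Functions written without an argument are
evaluated at $A$. Let $S'=\{i\in S:a_i=1\}$ and $S''=S\setminus S'$, and
let $\sigma_i$ and $g_i$ be as in Lemma~\ref{lem:one}.

\emph{Infections.} For $u\notin A$, let $\beta_i=1-x_i(A+u)/x_i\in[0,1]$.
If $i\in S'$, then $\beta_i=0$ unless $u\in H_i$. By
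Lemma~\ref{lem:count}, at most $L$ of these terms are nonzero, and
$|S''|\le n$. Therefore
\[
1-\frac{X_S(A+u)}{X_S}\ge\max_{i\in S}\beta_i
\ge\frac1{2L}\sum_{i\in S'}\beta_i+\frac1{2n}\sum_{i\in S''}\beta_i .
\]
Multiplying by $\cut(A,\{u\})$ and summing over $u$, we obtain
\begin{equation}\label{eq:inf}
\frac{g_{X_S}}{X_S}\ge\frac1{2L}\sum_{i\in S'}\frac{g_i}{x_i}
+\frac1{2n}\sum_{i\in S''}\frac{g_i}{x_i}.
\end{equation}

\emph{Recoveries.} List $S'$ in order of increasing level, followed by
$S''$. By telescoping,
\[
\frac{X_S(A-v)}{X_S}-1=\sum_{i\in S}P_i\,\frac{\sigma_i}{x_i},
\qquad P_i=\prod_{l\text{ before }i}\Big(1+\frac{\sigma_l}{x_l}\Big).
\]
By Lemma~\ref{lem:one}, each factor indexed by $S'$ is at most $2$, and
differs from $1$ only if its core contains $v$. There is at most one such
core per level. Each factor indexed by $S''$ is at most $1+\theta$.
Hence $P_i\le2^{j_i-1}$ whenever $i\in S'$ and $\sigma_i\ne0$. For
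$i\in S''$, Lemma~\ref{lem:count}(i) gives
$P_i\le(n\Delta/R)(1+\theta)^n\le2n\Delta/R$. We now use the bounds on
$\sigma_i$ in Lemma~\ref{lem:one}, together with $R=4rL^2$ and $L\ge2$:
\begin{align*}
rP_i\sigma_i&\le r2^{j_i-1}\Big(1+\frac{2Lg_i}{2^{j_i}R}\Big)
\le\frac{n^2}{32}+\frac{g_i}{4L},&&i\in S',\\
rP_i\sigma_i&\le\frac{4\theta rn\Delta}{R}\,g_i\le\frac{g_i}{4n},
&&i\in S''.
\end{align*}

Subtracting \eqref{eq:inf} and using $L\le n$, we find that
\[
\frac{\gen_vX_S}{X_S}\le\sum_{i\in S}\frac1{x_i}
\Big(\frac{n^2a_i}{32}-\frac{g_i}{4n}\Big).
\]
In both cases of Lemma~\ref{lem:one} we have
$g_i\ge e^{-q_i}\theta^{d(A,H_i)}x_i-a_i$. The result follows, because
$n^2/32+1/(4n)\le n^2$.
\end{proof}

\section{Matching lower and upper bounds}\label{sec:main}

We can now prove the main result. The idea is to combine the products
$X_S$ so that the positive term that Lemma~\ref{lem:product} assigns to
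$S+i$ is absorbed by the negative term that it assigns to $S$.

\begin{theorem}\label{thm:main}
Let $G$ be connected, let $1\le r\le n\Delta$, and define
\[
T_0=\exp\big\{\Phi-n(3\log L+17)-15\Lambda\log n\big\}.
\]
Then, for every nonempty $I_0$,
\[
T_0\le T(I_0)\le\frac{4n}{r}\,e^{\Phi}.
\]
The upper bound is achieved by the priority policy of an ordering of
minimum action. Furthermore, $\Prob_V(\tau\le t)\le t/T_0$ for every
policy and every $t\ge0$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:priority}. For the lower bounds,
Lemma~\ref{lem:mass} with $\alpha=1$ provides a core system with
\begin{equation}\label{eq:M}
M\log2\ge\Phi-n(3\log L+3).
\end{equation}
If $m=0$, then $T_0\le e^{-14n}\le1/r$, and it suffices to apply
Lemma~\ref{lem:dynkin} to the indicator of $\{A=\emptyset\}$, with
$\lambda=r$. We assume from now on that $m\ge1$.

\emph{Step 1: a function with small drift.} Let $b=3\log n$, so that
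$\theta=e^{-b}$. For nonempty $S\subseteq[m]$ and $i\notin S$, define
\[
y(i,S)=\max_{u\in H_i}\ \min_{l\in S}\ \{q_l+b\,d(u,H_l)\}.
\]
If $A$ meets $H_i$, then $\eta_S(A)\ge e^{-y(i,S)}$. Define weights
recursively, by $w(\{i\})=1$ and
\[
w(S)=\frac1{4n^4}\,\min_{i\in S}\ w(S-i)\,e^{-y(i,S-i)},\qquad|S|\ge2 .
\]
For nonempty $S$ and $i\notin S$, we then have
\begin{equation}\label{eq:w}
a_i(A)\,w(S+i)\le\frac{w(S)\,\eta_S(A)}{4n^4}.
\end{equation}
Let $\Psi=\sum_{S\ne\emptyset}w(S)X_S$, which is nonincreasing. We apply
Lemma~\ref{lem:product} and collect the coefficient of each $X_S$:
\[
\gen_v\Psi\le n^2\sum_{i=1}^ma_i+\sum_{S\ne\emptyset}X_S
\Big[n^2\sum_{i\notin S}a_i\,w(S+i)-\frac{w(S)\,\eta_S}{4n}\Big].
\]
Since $m\le n$, Eq.~\eqref{eq:w} makes every bracket nonpositive. Thus
$\gen_v\Psi\le n^3$.

\emph{Step 2: the weight of the full product.} By unwinding the
recursion and relabeling the cores, we can write
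\[
-\log w([m])=(m-1)\log(4n^4)+\sum_{k=2}^my_k,
\qquad y_k=y(k,\{1,\dots,k-1\}).
\]
Let $u_k\in H_k$ attain the maximum in the definition of $y_k$. Then
\[
y_k\le Q+bD,\qquad y_k\le q_l+b\,d(u_k,u_l)\quad\text{for }2\le l<k .
\]
For $t\ge0$, let $J_t=\{k\ge2:y_k>2t,\ q_k\le t\}$. By the second
inequality, the nodes $u_k$ with $k\in J_t$ are at pairwise distances
greater than $t/b$. Consequently, for $(\ell-1)b\le t<\ell b$, we have
$|J_t|\le\min\{m,N(\ell)\}\le\min\{n/\sqrt r,N(\ell)\}$. For $t\ge bD$,
we have $|J_t|\le1$, and the first inequality shows that $J_t$ is empty
if also $t\ge Q$. Hence $\int_0^\infty|J_t|\,dt\le b\Lambda+Q$, and
\[
\sum_{k=2}^my_k=2\int_0^\infty\big|\{k\ge 2:y_k>2t\}\big|\,dt
\le2\int_0^\infty\Big(\big|\{k:q_k>t\}\big|+|J_t|\Big)\,dt
\le4Q+6\Lambda\log n .
\]

\emph{Step 3: conclusion.} Let $I_0$ be nonempty. Since all potentials
are positive and nonincreasing,
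\[
\Psi(\emptyset)-\Psi(I_0)\ge
w([m])\,\big(x_1(\emptyset)-x_1(I_0)\big)\prod_{i\ge2}x_i(\emptyset).
\]
Using \eqref{eq:size}, Step 2, and $4n^4\le n^6$, we obtain
\[
\log\frac{\Psi(\emptyset)-\Psi(I_0)}{n^3}
\ge M\log2-7Q-(6\Lambda+3D+6m)\log n .
\]
Recall that $Q\le2n$, $D\le\Lambda$, and $m\le n/\sqrt r\le\Lambda$. By
\eqref{eq:M}, the right-hand side is at least $\log T_0$. Both lower
bounds now follow from Lemma~\ref{lem:dynkin}.
\end{proof}

For many graphs, the term that involves $\Lambda$ can be removed.

\begin{corollary}\label{cor:main}
Fix constants $C>0$ and $0<\nu\le1$. Suppose that the connected graph $G$
satisfies at least one of the following conditions:
\begin{enumerate}[(a)]
\item every ball of integer radius $\ell\le D$ contains at least
$\ell^{1+\nu}/C$ nodes;
\item $D\le(\log n)^C$;
\item every degree is at least $(\log n)^2$.
\end{enumerate}
Then, for $1\le r\le n\Delta$ and every nonempty $I_0$,
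\[
\log T(I_0)=\Phi+O(n\log L),
\]
where the implied constant depends only on $C$ and $\nu$. In particular,
$\log T(I_0)\sim\Phi$ along any sequence of such graphs for which
$W=\Omega(n\Delta)$ and $r=o(n\Delta)$.
\end{corollary}

\begin{proof}
We may assume that $n$ is large. For $\ell\ge3$, the balls of radius
$\lfloor(\ell-1)/2\rfloor\ge\ell/4$ around nodes at pairwise distances at
least $\ell$ are disjoint.

Under (a), this gives $N(\ell)=O(n\ell^{-1-\nu})$ for $\ell\le D$.
Splitting the sum that defines $\Lambda$ at $\ell=r^{1/4}$, we obtain
$\Lambda=O(nr^{-\nu/4})$. Under (b), $\Lambda\le n(\log n)^C/\sqrt r$.
Under (c), a ball of radius $\ell'<D/2$ contains a shortest path of
length $\ell'$ from its center. The nodes of this path at distances
$0,3,6,\dots$, less than $\ell'$, from the center have disjoint
neighborhoods inside the ball. The ball therefore has at least
$\ell'(\log n)^2/3$ nodes, and $\Lambda\le2n/\sqrt r+O(n/\log n)$.

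In each case there is a constant $C'$ such that $\Lambda\log n=O(n)$
whenever $r\ge r_0=(\log n)^{C'}$. For such budgets,
Theorem~\ref{thm:main} gives the result. If $r<r_0$, we apply the lower
bound with budget $r_0$. Raising the budget to $r_0$ does not increase
$T(I_0)$ or $L$, and it lowers $\Phi$ by at most $n\log r_0$. This loss
is $O(n\log L)$, because $L\ge\log_2(n/r_0)$.

For the last claim, note that consecutive cuts of an ordering differ by
at most $\Delta$. Every ordering thus has at least $W/(2\Delta)$ cuts of
size at least $W/2$. Hence
$\Phi\ge\frac{W}{2\Delta}\log\frac{W}{2r}=\Omega(nL)$, while
$L\to\infty$.
\end{proof}

As an illustration, join a bounded degree expander on $n/2$ nodes to a
square grid on $n/2$ nodes by one edge, and let $r=n^a$, with
$0\le a<1$. Condition (a) holds. In any ordering, consider the cut just
after the $k$th node of the expander, or of the grid, has been removed.
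With $k'=\min\{k,n/2-k\}$, it is $\Omega(k')$ in the first case and
$\Omega(\sqrt{k'})$ in the second. Removing the expander first, and then
the grid row by row, gives cuts $O(n)$ and $O(\sqrt n)$, respectively.
Therefore
\[
\log T(I_0)\sim\tfrac12\big(1-a+\max\{\tfrac12-a,0\}\big)\,n\log n .
\]
This graph has bags of every size with cut $O(\sqrt n)$. For $a>1/2$, a
birth-death comparison for $|I_t|$ would therefore detect no barrier.

An error of order $n$ in Corollary~\ref{cor:main} cannot be avoided. On
the complete graph with $r=n\Delta$ we have $L=2$ and $\Phi=\Theta(n)$.
However, every cut is at most $r/2$, so that $T(V)\le2n/r$. We make no
claim that the additional factor $\log L$ is needed. The Appendix shows
that conditions (a)--(c) cannot simply be dropped.

\section{Bounds for arbitrary graphs}\label{sec:all}

In this section we make no assumption on the spread. We first consider
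deadlines, and then return to the resilience.

\subsection{Extinction by a deadline}

\begin{theorem}\label{thm:deadline}
Let $G$ be connected and let $1\le r\le n\Delta$. For every policy and
every $t\ge0$,
\[
\log\Prob_V(\tau\le t)\le
-\Phi+n(3\log L+9)+\frac{2n}{L\sqrt r}\log(1+n^2t).
\]
Consequently, for fixed $C$ and $2n/r\le t\le n^C$,
\[
\sup_{\rm policies}\ \log\Prob_V(\tau\le t)=-\Phi+O(n\log L).
\]
\end{theorem}

\begin{proof}
Consider any core system with $m\ge1$. For $0\le s\le t$, let
$z=n^2(t-s)$ and
\[
F(s,A)=\prod_{i=1}^m\big(x_i(A)+z\big)
=\sum_{S\subseteq[m]}z^{m-|S|}X_S(A).
\]
By Lemma~\ref{lem:product},
\[
\gen_vF\le n^2\sum_{S\ne[m]}(m-|S|)\,z^{m-|S|-1}X_S=-\partial_sF .
\]
We also have $\partial_sF(s,\emptyset)\le0$. Thus $F(s,I_s)$ is a
nonnegative supermartingale, and
$\Prob_V(\tau\le t)\prod_ix_i(\emptyset)\le F(0,V)=(1+n^2t)^m$. By
\eqref{eq:size} and Lemma~\ref{lem:count},
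\begin{equation}\label{eq:anycore}
\log\Prob_V(\tau\le t)\le-M\log2+6n+\frac{2n}{L\sqrt r}\log(1+n^2t).
\end{equation}
This inequality is trivially true when $m=0$. The first claim follows by
choosing a system that satisfies \eqref{eq:M}.

Since $\log_2n\le L+\log_2r\le2L\sqrt r$, the last term in
\eqref{eq:anycore} is $O(n)$ for $t\le n^C$. The matching lower bound on
the probability is Lemma~\ref{lem:priority}.
\end{proof}

Leighton and Rao \cite{LR} give a polynomial time algorithm that finds,
in any graph on $h$ nodes, a bipartition $(B,B^c)$ for which
$\cut(B,B^c)/\min\{|B|,|B^c|\}$ is within a factor $O(\log h)$ of the
minimum. This makes our results constructive.

\begin{corollary}\label{cor:poly}
For every connected graph, one can compute in polynomial time an ordering
$\hat\omega$ such that $\varphi(\hat\omega)\le\Phi+O(n\log\log n)$ for
all $1\le r\le n\Delta$. Under the conditions of
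Corollary~\ref{cor:main}, the priority policy of $\hat\omega$ satisfies
$\log\Ex_{I_0}[\tau]\le\log T(I_0)+O(n\log\log n)$ for every nonempty
$I_0$.
\end{corollary}

\begin{proof}
Use the algorithm of \cite{LR} to build an $\alpha$-splitting tree with
$\alpha=O(\log n)$, and let $\hat\omega$ be its ordering. Since
$L=O(\log n)$, Lemma~\ref{lem:mass} gives a core system with
$M\log2\ge\varphi(\hat\omega)-O(n\log\log n)$. On the other hand,
Lemma~\ref{lem:priority} and Eq.~\eqref{eq:anycore} with $t=2n/r$ show
that $M\log2\le\Phi+O(n)$. This proves the first claim. The second
follows from Lemma~\ref{lem:priority} and Corollary~\ref{cor:main}.
\end{proof}

\subsection{The optimal constant in terms of the resilience}

\begin{theorem}\label{thm:resil}
Let $G$ be connected, let $1\le r\le n\Delta$, and let
$0<\epsilon\le1/2$. Suppose that $\gamma=\gamma(I_0)\ge2\Delta$ and that
$\Gamma=\epsilon\gamma^2/(11\,n\Delta Lr)\ge1$. Then
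\[
T(I_0)\ge\frac1r\,\Gamma^{\,4(1-\epsilon)\gamma/\Delta-3}.
\]
\end{theorem}

\begin{proof}
Let $K=\epsilon\gamma^2/(2n\Delta L)=5.5\,\Gamma r$. Since
$\gamma\le n\Delta$, we have $r\le K\le n\Delta$ and
$KL\le\epsilon\gamma/2$. Let
$s=4(1-\epsilon)\gamma/\Delta-2\ge\gamma/\Delta\ge2$. Take a
$1$-splitting tree, and truncate each branch at its first bag of cohesion
at least $K$, if there is one. Call a leaf of the truncated tree
\emph{large} if it has more than $s$ nodes. Large leaves have cohesion at
least $K$, and there are at most $n\Delta/\gamma$ of them.

We claim that $I_0$ meets a large leaf. Suppose that it does not, and let
$U$ be the union of the large leaves. Every edge leaving a leaf is cut by
the split of one of its strict ancestors. By Lemma~\ref{lem:chain},
$\cut(U)\le KL\cdot n\Delta/\gamma=\epsilon\gamma/2$. Let $\omega$ list
the leaves from left to right, with each leaf ordered internally as in
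Lemma~\ref{lem:greedy}. Then
$I_0,\ \omega_0\setminus U,\ \dots,\ \omega_n\setminus U$ is a crusade.

An edge that leaves $\omega_k\setminus U$ but does not leave $U$ has both
endpoints outside $U$, and leaves $\omega_k$. Such an edge is either cut
by a strict ancestor of the leaf that contains $v_k$, or it lies inside
that leaf, which is then not large. Hence, for every $k$,
\[
\cut(\omega_k\setminus U)\le\frac{\epsilon\gamma}2+K(L-1)
+\frac{\Delta(s+2)}4<\gamma .
\]
This contradicts the definition of the resilience, and proves the claim.

Let $H$ be a large leaf that meets $I_0$, and let $h=|H|$. Define
\[
\mu_k=\frac{K\min\{k,h-k\}}{h},\qquad
\pi_k=\frac1r\prod_{l=k}^{h-1}\frac{\mu_l}{r},\qquad
f(A)=\sum_{|A\cap H|<k\le h}\pi_k .
\]
If $k=|A\cap H|$ satisfies $1\le k<h$, then
$\gen_vf(A)\le r\pi_k-\mu_k\pi_{k+1}=0$. If $k=0$, then
$\gen_vf(A)\le0$, and if $k=h$, then $\gen_vf(A)\le r\pi_h=1$.
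Lemma~\ref{lem:dynkin} now gives $T(I_0)\ge\pi_1$. The $i$th smallest of
the numbers $\min\{k,h-k\}$, for $1\le k<h$, is at least $i/2$. Using
$h!\ge e(h/e)^h$, we conclude that
\[
\pi_1\ge\frac1r\Big(\frac K{2r}\Big)^{h-1}\frac{h!}{h^h}
\ge\frac1r\Big(\frac{K}{2er}\Big)^{h-1}\ge\frac1r\,\Gamma^{s-1}.\qedhere
\]
\end{proof}

\begin{corollary}
Along any sequence of connected graphs with
$\gamma=\gamma(I_0)=\Omega(n\Delta)$ and $1\le r=o(n\Delta)$,
\[
\log T(I_0)\ge(4-o(1))\,\frac\gamma\Delta\,\log\frac\gamma r .
\]
The constant $4$ cannot be increased.
\end{corollary}

\begin{proof}
For fixed $\epsilon$, we have
$\log\Gamma=\log(\gamma/r)-O(\log L)=(1-o(1))\log(\gamma/r)$, and
$\log r\le2\log n=o(\gamma/\Delta)$. We apply Theorem~\ref{thm:resil} and
then let $\epsilon\to0$. On the complete graph, every crusade from $V$
visits a bag of size $\lfloor n/2\rfloor$. Thus
$\gamma(V)=\lfloor n^2/4\rfloor$ and $4\gamma/\Delta\sim n$, while
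Lemma~\ref{lem:priority} gives
$\log T(V)\le n\log(1+\gamma/r)+\log(4n)$.
\end{proof}

\appendix
\section*{Appendix}

We show that $\log T(V)$ can be smaller than $\Phi$ by a quantity of
order $n\log n$. Let $n=3s$, with $s$ large, and let $r=s^{3/2}$. The
graph consists of cliques on $\{v_1,\dots,v_s\}$ and on
$\{v_{2s+1},\dots,v_{3s}\}$, together with the path
$v_s,v_{s+1},\dots,v_{2s+1}$.

In any ordering, the cut just after the removal of the $k$th node of a
clique is at least $k(s-k)$. Hence
\[
\Phi\ge2\sum_{k=1}^{s-1}\log\frac{k(s-k)}{r}=s\log s-O(s).
\]

Now consider the priority policy of the ordering $(v_1,\dots,v_{3s})$. We
have $\cut(\omega_k)=1$ for $s\le k\le2s$, and $\cut(\omega_k)\le s^2$
for all $k$. Let
\[
p=\tfrac12(1+s^2/r)^{-s}(1+1/r)^{-s-1}
=\exp\{-\tfrac12s\log s-O(s)\}.
\]
Since $2n/r\le1$, Lemma~\ref{lem:priority} has two consequences. From any
state, the progress $Y$ reaches $2s$ or more within unit time with
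probability at least $p$. From any state with $Y\ge s$, extinction occurs
within unit time with probability at least $p$.

We next show that the path protects the first clique once it has been
cleared. When $s\le Y\le2s$, the progress decreases at rate $1$, by
exactly one unit, and it increases at rate $r$. When $Y>2s$, a single
transition cannot take it below $2s$. It follows that
$r^{\max\{2s-Y,0\}}$ has drift at most $r$ as long as $Y\ge s$. Starting
from $Y\ge2s$, the probability that $Y$ falls below $s$ by time $t$ is
therefore at most $(1+rt)\,r^{-s-1}$.

Take $t=\lceil1/p\rceil$. The last probability tends to $0$ as
$s\to\infty$. The probability that $Y$ stays at or above $s$ until time
$t$, without extinction, is at most $(1-p)^t\le1/e$. Divide time into
rounds, each of which consists of waiting until $Y\ge2s$ and then running
for time $t$. Each round has expected length $O(1/p)$, and for large $s$
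it ends in extinction with probability at least $1/2$. We conclude that
\[
\log T(V)\le\tfrac12s\log s+O(s)\le\Phi-\tfrac16n\log n+O(n).
\]
Since $n\log L=O(n\log\log n)$, the conclusion of
Corollary~\ref{cor:main} fails for this graph, and the term that involves
$\Lambda$ cannot be deleted from Theorem~\ref{thm:main}.

\end{document}
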